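# Removing the Byzantine Overhead from Asynchronous Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD (D-SGD) lets each of $n$ nodes reach an $\epsilon$-stationary point of a non-convex loss with $O(1/(n\epsilon^2))$ stochastic gradients. When $f$ nodes are Byzantine and the network is asynchronous, the best guarantee we know of is that of MoNNA, due to Farhadkhani et al. It is $1+f$ times larger and needs $n\ge 11f$. Does this factor have to be paid?

We show that it disappears as soon as the gradient noise has a bounded moment of some order $p>2$, even if the scheduler sees every gradient. For $n\ge(3+\delta)f$, our algorithm SPLASH uses
$$O\Big(\frac1{n\epsilon^2}+\frac{f}{n\,\epsilon^{(3p-2)/(2p-2)}}+\frac1\epsilon\Big)$$
gradients per node. The leading term is that of fault-free D-SGD, and we prove that the middle term is necessary for every $p\in[2,\infty]$. If the links between honest nodes are private, a variant attains the fault-free leading term under bounded variance alone.

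## 1 Introduction

Nodes train a model together in order to share the cost of computing gradients. In a peer-to-peer system, two things threaten this saving. Byzantine nodes can send arbitrary vectors. Moreover, a slow node cannot be told apart from a crashed one, so whoever controls the delays can withhold the gradients of $f$ honest nodes after looking at them.

Farhadkhani, Guerraoui, Gupta, Hoang, Pinot and Stephan [1] showed that part of the saving survives. Their main theorem gives a workload of $O((1+f)/(n\epsilon^2))$ gradients per node when $n\ge11f$, and the published version of their paper conjectures that this linear overhead is tight. If a constant fraction of the nodes is Byzantine, the bound is of the same order as training alone. Section 5 discusses other related work. We ask:

**When can asynchronous Byzantine nodes be tolerated at no leading-order cost in gradients?**

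**Contributions.** We prove that either of two mild conditions suffices: a noise moment of order $p>2$ (Theorem 1), or private links (Theorem 2). Each saves a factor $1+f$ over [1] as $\epsilon\to0$. Theorem 1 also covers $p=2$, which is the assumption of [1], and there it extends the rate of MoNNA from $n\ge11f$ to $n\ge(3+\delta)f$. Theorem 3 gives a matching lower bound on the cost of withheld gradients for every $p$. In particular, the two conditions cannot both be dropped.

SPLASH (self-play, acknowledged streaming, halving) has three components.

1. **Acknowledged streaming.** A node draws a gradient only after its previous one is safely stored by others. The scheduler can then hide at most $f$ single gradients per iteration, however large the batch.
2. **Self-play aggregation.** Each node weights its peers by taking a proximal step in a symmetric zero-sum game. This bounds the total influence of the Byzantine nodes over the whole run.
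3. **Coordination by halving.** The nodes keep their models close through approximate agreement, without solving consensus.

**Technical challenges.** The scheduler may stop a node's batch depending on its contents, so the batches are neither independent nor of fixed size. It may also let a node fall behind and then manipulate that node's weights with knowledge of future noise. We handle the first difficulty with martingales, and the second by letting a node update its memory only when it is provably on time.

## 2 Preliminaries: Model and Problem Formulation

There are $n$ nodes, of which $f\ge1$ are Byzantine, and $n>3f$. The set $\mathcal H$ of the $n-f$ honest nodes is fixed in advance. We write
$$m:=n-3f,\qquad \kappa:=n/m .$$
Honest node $i$ has a loss $Q^{(i)}:\mathbb R^d\to\mathbb R$, and $Q$ is the average of these losses. A *draw* by node $i$ at $\theta$ uses a fresh independent sample and returns an unbiased estimate of $\nabla Q^{(i)}(\theta)$. The estimation error is called the *noise* of the draw. All nodes start at $\theta_1$, where $Q(\theta_1)-\inf Q\le\Delta$.

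### 2.1 Assumptions

**Assumption 1** (Smoothness). Each $\nabla Q^{(i)}$ is $L$-Lipschitz.

**Assumption 2** (Variance). The noise $e$ of any honest draw satisfies $\mathbb E\|e\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 3** (Heterogeneity). For all $\theta$, $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla Q^{(i)}(\theta)-\nabla Q(\theta)\|^2\le\zeta^2$.

**Assumption 4** (Moment of order $p$). For some $p\in[2,\infty]$ and $\sigma_p\ge\sigma$, the noise of any honest draw satisfies $(\mathbb E\|e\|^p)^{1/p}\le\sigma_p$. For $p=\infty$ this means $\|e\|\le\sigma_\infty$ almost surely.

Assumptions 1–3 are those of [1], whose Theorem 1 is the case $\zeta=0$. Assumption 4 with $p=2$ and $\sigma_2=\sigma$ adds nothing to them.

### 2.2 Asynchrony

Links are authenticated and, as in [1], signatures are unforgeable. An adversary controls the Byzantine nodes and the order of all steps and deliveries. Except in Theorem 2, it has *full information*: it knows the losses and the entire past, including all gradients drawn so far. An execution is *fair* if all honest nodes keep taking steps and all messages between them are eventually delivered.

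A *quorum* is a set of $n-f$ nodes. Two quorums share at least $n-2f>f$ nodes, and hence an honest one. To *broadcast* is to send to every node, including oneself. Messages and signatures carry the label of their iteration, step and round. Early messages are buffered and malformed ones are ignored.

### 2.3 Byzantine resilience

**Definition 1.** An algorithm is *$(f,\epsilon)$-resilient with workload $N$* if the following hold.

1. A node that follows it never makes more than $N$ draws.
2. Under any adversary, the probability that the execution is fair and some honest node never outputs is zero.
3. If the execution is almost surely fair, each honest output satisfies $\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\epsilon$.

## 3 SPLASH: The Algorithm

We describe the three components and then assemble them in Algorithm 1. The batch size is $B$.

**Acknowledged streaming.** In iteration $t$, node $i$ proceeds as follows.

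- **(S1)** For $b=1,\dots,B$, it draws a gradient at $\theta^{(i)}_t$, broadcasts the signed *record* $(i,b,\text{sum of its first }b\text{ gradients})$, and waits until a quorum acknowledges that record. Meanwhile it stores and acknowledges incoming records, once per author and count.
- **(S2)** As soon as it holds records of count $B$ from a quorum, it *closes*. It stops drawing and acknowledging, and broadcasts a *report* containing a highest-count record of each author. Records found in reports count as held, both before and after closing.
- **(S3)** It waits for reports from a quorum. For each $j$ it takes a highest-count record $(j,b,s)$ and sets $k_j=b/B$ and $x_j=s/B$. If it has no record of $j$, it sets $k_j=0$ and $x_j=0$.

The pair $(k,X)$, where $X$ has columns $x_1,\dots,x_n$, is the node's *view*. By (S2), $k$ belongs to
$$W:=\Big\{w\in[0,1]^n:\ \textstyle\sum_j(1-w_j)\le f\Big\}.$$

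**Self-play aggregation.** Write $wv$ for the coordinatewise product of two vectors. Given a view, let
$$\ell(w,v):=\frac1{n^2}\big\|\langle k,wv\rangle\,Xw-\langle k,w\rangle\,X(wv)\big\|^2 .$$
If $w$ and $v$ indicate two quorums, $\ell(w,v)$ measures how far the average gradient of the first is from the average over their intersection.

A mixed strategy over quorums has exponential size, so we use a relaxation. Let $\mathcal P$ be the set of linear functionals $P$, on polynomials in $w$ of degree at most 4, such that
$$P[1]=1,\qquad P[q^2]\ge0,\qquad P[bb'a^2]\ge0 .$$
Here $q$ ranges over polynomials of degree at most 2, $a$ over affine functions, and $b,b'$ over affine functions that are nonnegative on $W$. Evaluation at any point of $W$ belongs to $\mathcal P$. Define
$$Y(P):=P\big[(\mathbf 1-w)(\mathbf 1-w)^\top\big],\qquad A(P,P'):=P_wP'_v\big[\ell(w,v)-\ell(v,w)\big],$$
where subscripts name the variable on which a functional acts. Matrices carry the Frobenius inner product and norm.

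A node keeps an $n\times n$ *memory* $Y$. It selects, by a fixed measurable rule, a $P\in\mathcal P$ such that
$$\eta A(P,P')\le\big\langle Y(P)-Y,\ Y(P')-Y(P)\big\rangle\quad\text{for all }P'\in\mathcal P. \tag{1}$$
Lemma 3 shows that one exists. With $\bar w:=P[w]$, the node's gradient estimate and *tentative memory* are
$$c:=\frac{X\bar w}{\langle k,\bar w\rangle},\qquad Y^+:=Y(P). \tag{2}$$

**Coordination.** Node $i$ then executes three steps.

- **(C1)** It broadcasts a *ping*, and acknowledges pings for as long as it remains in this step. If a quorum acknowledges its ping while it is still in this step, it *commits*: it sets $Y\leftarrow Y^+$ and broadcasts the signed *proposal* $\theta^{(i)}_{t+1/2}:=\theta^{(i)}_t-c/L$. Whether or not it has committed, it leaves once it holds proposals signed by a quorum, and forwards them to everyone.
- **(C2)** It takes $n-f$ proposals with distinct signers. In each coordinate it discards the $f$ smallest and $f$ largest values and averages the remaining $m$.
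- **(C3)** It applies $K$ *halving rounds* to the resulting vector.

In a halving round, a node broadcasts its signed vector. It waits for signed vectors from a quorum and broadcasts these $n-f$ vectors as a *relay*. It then waits for relays from a quorum and pools their contents. In each coordinate, let $\mathrm{lo}$ be the least number such that $f+1$ distinct signers have a pooled value at most $\mathrm{lo}$. Let $\mathrm{hi}$ be the greatest number such that $f+1$ distinct signers have a pooled value at least $\mathrm{hi}$. The new coordinate is $(\mathrm{lo}+\mathrm{hi})/2$.

> **Algorithm 1: SPLASH at honest node $i$**
>
> **Initialization:** $\theta^{(i)}_1=\theta_1$, $\ Y=0$, $\ \eta=\dfrac{fB}{20n\sigma^2\sqrt T}$, $\ K=7+\lceil\tfrac32\log_2\kappa\rceil$.
>
> For $t=1,\dots,T$:
> 1. **Collection step:** obtain a view by (S1)–(S3).
> 2. **Aggregation step:** compute $c$ and $Y^+$ by (1) and (2).
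> 3. **Coordination step:** run (C1)–(C3), and call the result $\theta^{(i)}_{t+1}$.
>
> **Output:** $\hat\theta^{(i)}$, drawn uniformly from $\theta^{(i)}_1,\dots,\theta^{(i)}_T$.

## 4 Theoretical Analysis

### 4.1 Main convergence result

**Theorem 1.** *Let $n>3f$, let Assumptions 1–4 hold, and set $C=35000$. For all integers $B,T\ge1$, Algorithm 1 terminates in every fair execution, has workload $BT$, and gives every honest node*
$$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\frac{4L\Delta}T+C\kappa^3\left[\frac{\sigma^2}{nB}+\frac{f\sigma^2}{nB\sqrt T}+\sigma_p^2\Big(\frac f{nB}\Big)^{2-2/p}+\frac fn\zeta^2\right].$$

*Proof sketch.* Up to $f$ single gradients, every view contains all the honest noise that was drawn. That noise is a martingale, which gives the first term in the bracket, and the missing gradients give the third. Testing (1) against the set of honest nodes bounds the aggregation error by a telescoping potential plus the noise of the honest nodes that were down-weighted. The memory moves slowly and is essentially fixed before this noise is drawn, so the noise averages out at the price of the second term. Appendix A gives the full proof.

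Let $p':=p/(p-1)\in[1,2]$ and
$$\Lambda(\epsilon):=\min\Big\{\frac{\sigma^2}\epsilon,\ \Big(\frac{\sigma_p}{\sqrt\epsilon}\Big)^{p'}\Big\}.$$

**Corollary 1.** *Let Assumptions 1–4 hold, with $n\ge(3+\delta)f$ for some $\delta>0$ and $\epsilon\le L\Delta$. For suitable $B$ and $T$, Algorithm 1 is $(f,\ \epsilon+C\kappa^3f\zeta^2/n)$-resilient with workload*
$$N=O\left(\frac{L\Delta}\epsilon+\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac fn\cdot\frac{\sigma^2\sqrt{L\Delta}}{\epsilon^{3/2}}+\frac fn\cdot\frac{L\Delta}\epsilon\,\Lambda(\epsilon)\right), \tag{3}$$
*where the hidden constant depends only on $\delta$.*

The first two terms of (3) are the workload of D-SGD. The last two never exceed the order $fL\Delta\sigma^2/(n\epsilon^2)$ paid by MoNNA, and they are $o(\epsilon^{-2})$ whenever $p>2$.

**Heterogeneity.** An error floor of order $f\zeta^2/n$ is unavoidable, even with a trusted server [3].

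### 4.2 Private links

With *private links*, the adversary still controls all delays and sees who writes to whom. It reads everything sent to Byzantine nodes. It does not see the states of honest nodes or the contents of messages between them.

**Theorem 2.** *Let $n>3f$, let links be private, and assume only Assumptions 1–3. With the collection step of Appendix B, Theorem 1 holds without the term containing $\sigma_p$, and Corollary 1 holds without the last term of (3).*

The leading term $L\Delta\sigma^2/(n\epsilon^2)$ is optimal here, even without faults. Indeed, one machine can simulate all nodes with $nN$ draws, and one machine needs $\Omega(L\Delta\sigma^2/\epsilon^2)$ draws under bounded variance [10, Theorem 3].

### 4.3 Lower bound

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $n>3f$, $p\in[2,\infty]$ and $\epsilon\le c_0\min\{L\Delta,\sigma^2\}$. Suppose that a possibly randomized algorithm, accessing the loss only through draws, is $(f,\epsilon)$-resilient with workload $N$ against the full-information adversary. Suppose this holds in every dimension and for every instance satisfying Assumptions 1–4 with $\zeta=0$. Then*
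$$N\ge c_0\,\frac fn\cdot\frac{L\Delta}\epsilon\,\Lambda(\epsilon).$$

Thus the last term of (3) is tight for every $p$. When $\sigma^2\le L\Delta$ it dominates the third term, because $\Lambda(\epsilon)\ge\sigma/\sqrt\epsilon$. In that case the whole $f$-dependent part of (3) is necessary.

### 4.4 Efficiency

| Method | Gradients per node | Tolerance | Hypothesis beyond [1] |
|---|---|---|---|
| D-SGD | $\frac1{n\epsilon^2}$ | $f=0$ | none |
| MoNNA [1] | $\frac{1+f}{n\epsilon^2}$ | $n\ge11f$ | none |
| MoNNA [1] | $\frac{(1+f)^2}{n\epsilon^2}$ | $n\ge(5+\delta)f$ | none |
| Theorem 1, $p=2$ | $\frac{1+f}{n\epsilon^2}$ | $n\ge(3+\delta)f$ | none |
| Theorem 1, $p>2$ | $\frac1{n\epsilon^2}+\frac f{n\epsilon^{1+p'/2}}$ | $n\ge(3+\delta)f$ | moment of order $p$ |
| Theorem 2 | $\frac1{n\epsilon^2}+\frac f{n\epsilon^{3/2}}$ | $n\ge(3+\delta)f$ | private links |

*Table 1: Orders of the workload for $\zeta=0$, omitting terms of order $1/\epsilon$ and the dependence on $L,\Delta,\sigma,\sigma_p,\delta$.*

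**Communication complexity.** In each iteration of Algorithm 1, a node sends $O(nB)$ messages with at most one vector and $O(nK)$ messages with at most $n$ vectors. For $p>2$ and $\epsilon\to0$, this is $O(1/\epsilon^2)$ messages per node, against $O((1+f)/\epsilon^2)$ for MoNNA.

**Local computation.** By Farkas' lemma, it suffices to take $b,b'$ in the definition of $\mathcal P$ among $1$, $w_j$, $1-w_j$ and $f-\sum_j(1-w_j)$. Hence $\mathcal P$ has a semidefinite description of size polynomial in $n$. Each constraint in (1) is convex in $P$, and the most violated one is found by a semidefinite program. Only the Gram matrix $X^\top X$ enters, so the size of this problem does not depend on $d$. We assume that it is solved exactly. It is much more expensive than the nearest-neighbor rule of [1], but it is solved only $O(L\Delta/\epsilon)$ times.

## 5 Conclusion & Discussion

For $n\ge(3+\delta)f$, the factor $1+f$ is forced by heavy-tailed noise combined with a scheduler that reads the gradients. Removing either one restores the leading term of D-SGD.

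Some questions remain. Our constants are large, and the factor $\kappa^3$ degrades the bound as $n$ approaches $3f$. We do not prove that the D-SGD term is itself optimal when $p>2$, nor that the third term of (3) is needed with private links. The results are theoretical, and we report no experiments.

**Byzantine learning.** El-Mhamdi et al. [4] tolerate $n>3f$ in the asynchronous model, with a workload of order $\epsilon^{-5}$ as reported in [1]. Their use of trimmed means inspired (C2). With a trusted server and synchrony, momentum gives $(1+f)/(n\epsilon^2)$ [2, 3]. Shi et al. [5] prove a matching lower bound for methods that receive gradients through a black-box per-round aggregator, a class that excludes ours. Allen-Zhu et al. [6] filter workers by their history and obtain $\tilde O((1/n+f^2/n^2)/\epsilon^2)$ with a server, synchrony and bounded noise. Corollary 1 improves that leading term when $f\gg\sqrt n$. Fault-free leading terms were obtained in synchronous systems when peers can recompute each other's gradients on public data [7], and when faulty nodes sample from detectably different distributions [8]. Kane et al. [9] study the total error of online robust mean estimation, which is the viewpoint behind our aggregation. Their efficient method is a spectral filter.

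**Borrowed tools.** The observation that a scheduler can hide only one pending random value per process comes from shared-coin protocols [12]. We implement it with signed quorum reads and writes [13]. Halving adapts the approximate agreement of [14]. Pseudo-expectations, and the comparison of two candidate sets through their intersection, come from sum-of-squares robust statistics [15, 16]. Step (1) is a proximal point step [17]. Appendix B combines secret sharing [18], the common core of [19], and approximate agreement on weights before secrets are opened [20]. The lower bound uses the hard function of [11], with the Bernoulli oracle and random rotation of [10].

## A Proof of the Main Theorem

### A.1 Skeleton of the proof

The proof has four steps. We state one lemma for each, combine them in A.2, and prove the lemmas in A.4–A.7.

**Notation.** Let $\tau_t$ be the instant just before the first honest draw of iteration $t$. Let $Y^{(i)}_t$ be the memory that node $i$ uses in (1) in iteration $t$, and $c^{(i)}_t$ its estimate. Let $\mathcal C_t$ be the set of honest nodes that commit in iteration $t$.

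**Step I: Termination and timeliness of the memory.**

**Lemma 1.** *In a fair execution, every honest node completes every iteration. Moreover, $Y^{(i)}_t$ is one of two matrices determined at $\tau_t$: the memory that node $i$ stores at that instant, or the last tentative memory it has computed (zero if there is none).*

**Step II: Honest noise in a view.**

**Lemma 2.** *For each $t$ there are random vectors $z_{t,j}$ for $j\in\mathcal H$, a random number $\rho_t$, and a $\sigma$-field $\mathcal F_t$ containing the history up to $\tau_t$, with the following properties.*

*(a) Every honest view of iteration $t$ has $k\in W$ and, for some vectors $r_j$ depending on the view,*
$$x_j=k_j\nabla Q^{(j)}(\theta^{(j)}_t)+z_{t,j}+r_j\quad(j\in\mathcal H),\qquad\sum_{j\in\mathcal H}\|r_j\|\le\rho_t .$$

*(b) For distinct $j,l\in\mathcal H$,*
$$\mathbb E\big[\|z_{t,j}\|^2\mid\mathcal F_t\big]\le\frac{\sigma^2}B,\qquad\mathbb E\big[\langle z_{t,j},z_{t,l}\rangle\mid\mathcal F_t\big]=0,\qquad\mathbb E\langle z_{t,j},z_{t,l}\rangle^2\le\frac{\sigma^4}{B^2}.$$

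*(c) $\mathbb E\rho_t^2\le n^2\sigma_p^2\,(f/(nB))^{2-2/p}$.*

**Step III: Aggregation error.** Let $u$ be the indicator vector of $\mathcal H$, and set $Y^*:=(\mathbf 1-u)(\mathbf 1-u)^\top$.

**Lemma 3.** *Let $(k,X)$ be a view with $k\in W$, and let $Y\succeq0$. Then (1) has a solution, and every solution gives $Y^+\succeq0$ and $\operatorname{tr}Y^+\le f$.*

*Suppose further that $x_j=k_j(\mu+h_j)+z_j+r_j$ for $j\in\mathcal H$, where $\sum_{\mathcal H}h_j=0$ and $\sum_{\mathcal H}\|r_j\|\le\rho$. Put $z_j=0$ for $j\notin\mathcal H$. Let $G$ be the Gram matrix of the $z_j$, and $G^{\rm off}$ its off-diagonal part. Then*
$$\begin{aligned}\frac{m^2}{18}\|c-\mu\|^2\le{}&\frac{\|Y-Y^*\|^2-\|Y^+-Y^*\|^2}{2\eta}+200\eta\|G^{\rm off}\|^2\\&+20\Big(\big\|\textstyle\sum_jz_j\big\|^2+\operatorname{tr}G+\langle Y,G\rangle+\rho^2+4f\sum_{\mathcal H}\|h_j\|^2\Big).\end{aligned}$$

**Step IV: Accuracy and contraction of the coordination step.**

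**Lemma 4.** *For any $\nu\in\mathbb R^d$, let $V=\frac1m\sum_{l\in\mathcal C_t}\|\theta^{(l)}_{t+1/2}-\nu\|^2$. Then, for all $i,j\in\mathcal H$,*
$$\|\theta^{(i)}_{t+1}-\nu\|^2\le V,\qquad\|\theta^{(i)}_{t+1}-\theta^{(j)}_{t+1}\|^2\le4^{1-K}V .$$

### A.2 Proof of Theorem 1

Termination is Lemma 1, and the workload is at most $BT$ by construction. We bound the error along each execution and take expectations at the end.

Let $\bar\theta_t$ be the average honest model, and $\mu_t$ the average of $\nabla Q^{(j)}(\theta^{(j)}_t)$ over $\mathcal H$. Set
$$\nu_t:=\bar\theta_t-\frac1L\nabla Q(\bar\theta_t),\qquad\Gamma_t:=L^2\max_{i,j\in\mathcal H}\|\theta^{(i)}_t-\theta^{(j)}_t\|^2,\qquad V_t:=\frac{L^2}m\sum_{i\in\mathcal C_t}\|\theta^{(i)}_{t+1/2}-\nu_t\|^2 .$$
Write $\Gamma=\sum_{t\le T}\Gamma_t$ and $\mathcal V=\sum_{t\le T}V_t$. Since $\Gamma_1=0$, Lemma 4 and the choice of $K$ give
$$\Gamma\le4^{1-K}\mathcal V\le\frac{\mathcal V}{4096\kappa^3}. \tag{4}$$

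**Descent.** By Lemma 4 and convexity, $\bar\theta_{t+1}=\bar\theta_t-(\nabla Q(\bar\theta_t)+v_t)/L$ with $\|v_t\|^2\le V_t$. Smoothness gives
$$Q(\bar\theta_{t+1})\le Q(\bar\theta_t)-\frac{\|\nabla Q(\bar\theta_t)\|^2}{2L}+\frac{V_t}{2L}.$$
Also $\|\nabla Q(\theta^{(i)}_t)\|^2\le2\|\nabla Q(\bar\theta_t)\|^2+2\Gamma_t$. Summing over $t$ and using (4),
$$\sum_{t=1}^T\|\nabla Q(\theta^{(i)}_t)\|^2\le4L\Delta+3\mathcal V . \tag{5}$$

**Cumulative aggregation error.** Let $h_{t,j}=\nabla Q^{(j)}(\theta^{(j)}_t)-\mu_t$. These vectors sum to zero. Since the mean minimizes the sum of squared distances, Assumptions 1 and 3 give
$$\sum_{\mathcal H}\|h_{t,j}\|^2\le\sum_{\mathcal H}\|\nabla Q^{(j)}(\theta^{(j)}_t)-\nabla Q(\bar\theta_t)\|^2\le2n(\Gamma_t+\zeta^2).$$
By Lemma 2(a), Lemma 3 applies to every honest view. The memory of node $i$ changes only when it commits, so the potential in Lemma 3 telescopes over those iterations. Its initial value is $\|Y^*\|^2=f^2$. Therefore
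$$\sum_{t:\,i\in\mathcal C_t}\|c^{(i)}_t-\mu_t\|^2\le\frac{360}{m^2}\Big(Z_i+8fn(\Gamma+T\zeta^2)\Big), \tag{6}$$
where $G_t$ is the Gram matrix of the $z_{t,j}$ and
$$Z_i:=\frac{f^2}{40\eta}+\sum_{t=1}^T\Big(10\eta\|G^{\rm off}_t\|^2+\big\|\textstyle\sum_jz_{t,j}\big\|^2+\operatorname{tr}G_t+\langle Y^{(i)}_t,G_t\rangle+\rho_t^2\Big).$$
We extended the sum to all $t$, which is allowed because its terms are nonnegative.

**Absorbing the drift.** For $i\in\mathcal C_t$,
$$L(\theta^{(i)}_{t+1/2}-\nu_t)=L(\theta^{(i)}_t-\bar\theta_t)-(\mu_t-\nabla Q(\bar\theta_t))-(c^{(i)}_t-\mu_t).$$
The first two terms each have norm at most $\sqrt{\Gamma_t}$. Hence $V_t\le8\kappa\Gamma_t+\frac2m\sum_{i\in\mathcal C_t}\|c^{(i)}_t-\mu_t\|^2$. With (6) and $f\le n/3$, this yields
$$\mathcal V\le1928\kappa^3\Gamma+\frac{720}{m^3}\Big(\sum_{i\in\mathcal H}Z_i+8fn^2T\zeta^2\Big).$$
By (4), the first term is at most $\mathcal V/2$. So
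$$\mathcal V\le\frac{1440}{m^3}\Big(\sum_{i\in\mathcal H}Z_i+8fn^2T\zeta^2\Big). \tag{7}$$

**Expectations.** By Lemma 2(b), both $\|\sum_jz_{t,j}\|^2$ and $\operatorname{tr}G_t$ have mean at most $(n-f)\sigma^2/B$, and $\mathbb E\|G^{\rm off}_t\|^2\le n^2\sigma^4/B^2$.

By Lemmas 1 and 3, $Y^{(i)}_t\in\{Y',Y''\}$, where $Y'$ and $Y''$ are $\mathcal F_t$-measurable, positive semidefinite, and of trace at most $f$. The matrix $\mathbb E[G_t\mid\mathcal F_t]$ is diagonal with entries at most $\sigma^2/B$. Thus
$$\mathbb E\langle Y^{(i)}_t,G_t\rangle\le\mathbb E\langle Y'+Y'',G_t\rangle\le2f\sigma^2/B .$$
Substituting the value of $\eta$,
$$\mathbb EZ_i\le\frac{fn\sigma^2\sqrt T}B+\frac{2nT\sigma^2}B+T\max_t\mathbb E\rho_t^2 .$$
Combining this with (5) and (7), and dividing by $T$,
$$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\frac{4L\Delta}T+4320\kappa^3\left[\frac{2\sigma^2}{nB}+\frac{f\sigma^2}{nB\sqrt T}+\frac{\max_t\mathbb E\rho_t^2}{n^2}+\frac{8f\zeta^2}n\right]. \tag{8}$$
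Lemma 2(c), which has not been used so far, completes the proof. ∎

### A.3 Proof of Corollary 1

We have $\kappa\le(3+\delta)/\delta$. Let $\epsilon'=\epsilon/(6C\kappa^3)$ and
$$T=\Big\lceil\frac{8L\Delta}\epsilon\Big\rceil,\qquad B=\Big\lceil\max\Big\{\frac{\sigma^2}{n\epsilon'},\ \frac{f\sigma^2}{n\epsilon'\sqrt T},\ \frac fn\Lambda(\epsilon')\Big\}\Big\rceil .$$
Apply Theorem 1 with exponent $2$ or $p$, whichever attains the minimum in $\Lambda(\epsilon')$. Each of the first three terms in the bracket is at most $\epsilon'$, and $4L\Delta/T\le\epsilon/2$. Since $\Lambda(\epsilon')\le(\epsilon/\epsilon')\Lambda(\epsilon)$, the product $BT$ satisfies (3). ∎

### A.4 Proof of Lemma 1

**Termination.** We show that if all honest nodes enter a step, then all leave it.

Suppose that no honest node ever closes the collection step. Then every honest record is acknowledged by all honest nodes, so all honest nodes reach count $B$ and close, a contradiction. Hence one honest node closes. Its report makes all the others close, and each then receives $n-f$ reports.

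Likewise, if no honest node ever left (C1), all would commit and then all would leave. So one leaves, and the proposals it forwards release the others. In a halving round, a node waits only for messages that every honest node sends.

**Timeliness.** Suppose that node $i$ commits in an iteration $s<t$. The node making the first honest draw of iteration $t$ has already received halving messages of iteration $s$ from a quorum. The nodes that acknowledge the ping of $i$ in iteration $s$ also form a quorum. An honest node in both acknowledged the ping before sending its halving message. So node $i$ computed its tentative memory of iteration $s$ before $\tau_t$.

Now let $s$ be the last iteration before $t$ in which $i$ commits. No honest node commits in iteration $t$ before $\tau_t$, since a view is formed only after some honest draw of that iteration. If $s$ does not exist, or if its commit precedes $\tau_t$, then $Y^{(i)}_t$ is the memory stored at $\tau_t$. Otherwise, at $\tau_t$ node $i$ has computed the tentative memory of iteration $s$ and has not yet committed it. In that case $Y^{(i)}_t$ is its last tentative memory. ∎

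### A.5 Proof of Lemma 2

Let $N_j\le B$ be the number of draws that honest node $j$ ever makes in iteration $t$. Let $Bz_{t,j}$ be the sum of their noises. Let $B\rho_t$ be the sum of the $f$ largest noise norms among all honest draws of iteration $t$. Let $\mathcal F_t$ be the history up to $\tau_t$.

**(a)** We claim that every honest view has $Bk_j\in\{N_j-1,N_j\}$. Unforgeability gives $Bk_j\le N_j$, which settles the case $N_j\le1$. If $N_j\ge2$, a quorum acknowledged record $N_j-1$ of node $j$. This quorum shares an honest node with the quorum whose reports formed the view. That node acknowledged the record before closing, so its report contains a record of $j$ with count at least $N_j-1$. This proves the claim.

Thus $r_j$ is either zero or $-1/B$ times the noise of the last draw of $j$. The second case requires $k_j<1$, which holds for at most $f$ nodes.

**(b)** Consider the at most $nB$ honest draws of iteration $t$ in the order in which they occur. Condition each on the whole preceding history, which includes the node that draws and its model. Let $S_j$ be the current sum of the noises of node $j$, and $b_j$ its current number of draws.

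A draw changes only one pair $(S_j,b_j)$, and it adds to $S_j$ a centered vector with second moment at most $\sigma^2$. Hence $\Pi_j:=\|S_j\|^2+(B-b_j)\sigma^2$ is a nonnegative supermartingale. For $j\ne l$, the product $\Pi_j\Pi_l$ is also a nonnegative supermartingale, and $\langle S_j,S_l\rangle$ is a martingale. Their initial values are $B\sigma^2$, $B^2\sigma^4$ and $0$. At the end $S_j=Bz_{t,j}$. The three claims follow, using $\langle S_j,S_l\rangle^2\le\Pi_j\Pi_l$ for the last.

**(c)** For $p<\infty$, Hölder's inequality gives $B\rho_t\le f^{1-1/p}(\sum\|e\|^p)^{1/p}$, where the sum is over the honest draws of iteration $t$. This sum has mean at most $nB\sigma_p^p$. By Jensen's inequality, $B^2\,\mathbb E\rho_t^2\le f^{2-2/p}(nB)^{2/p}\sigma_p^2$, as required. For $p=\infty$, we have $B\rho_t\le f\sigma_\infty$ directly. ∎

### A.6 Proof of Lemma 3

**Properties of $\mathcal P$.** Fix $P\in\mathcal P$. For a vector-valued polynomial $F$ of degree at most 2, let $|F|_P:=P[\|F\|^2]^{1/2}$.

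1. Since $P$ is nonnegative on squares, $|\cdot|_P$ is a seminorm. By Cauchy–Schwarz, $\|P[F]\|\le|F|_P$.
2. Let $F$ and $b$ be affine, with $0\le\alpha\le b\le\beta$ on $W$. Then $\alpha|F|_P\le|bF|_P\le\beta|F|_P$. To see this, apply the definition of $\mathcal P$ to the products $(b-\alpha)(b+\alpha)$ and $(\beta-b)(\beta+b)$, with $a$ ranging over the coordinates of $F$.
3. We have $\bar w\in W$ and $Y(P)\succeq0$. Since $P[w_j(1-w_j)]\ge0$, we also have $Y(P)_{jj}\le1-\bar w_j\le1$. Hence $\operatorname{tr}Y(P)\le f$.

By property 2, monomials of degree at most 2 have seminorm at most 1. By Cauchy–Schwarz, all moments of $P$ then lie in $[-1,1]$. So the closed convex set $\mathcal P$ is compact.

**Existence.** Ky Fan's inequality [21] states the following. Let $\varphi$ be a continuous function of two points of a nonempty compact convex set, concave in its second argument, with $\varphi(P,P)\le0$ for all $P$. Then some $P$ satisfies $\varphi(P,P')\le0$ for all $P'$.

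Apply it to the left side of (1) minus the right side. This function is affine in $P'$. It vanishes at $P'=P$ because $A$ is antisymmetric.

**Testing against the honest set.** Replacing every $x_j$ by $x_j-k_j\mu$ leaves $\ell$ unchanged and replaces $c$ by $c-\mu$. So we may assume $\mu=0$. Put $\xi(w):=X(wu)=\sum_{\mathcal H}w_jx_j$.

For numbers in $[0,1]$ we have $k_jw_ju_j\ge1-(1-k_j)-(1-w_j)-(1-u_j)$. Hence, on $W$,
$$m\le\langle k,wu\rangle\le n,\qquad n/3\le n-2f\le\langle k,w\rangle\le n .$$
In particular, $|Xw|_P\ge\|X\bar w\|\ge\frac n3\|c\|$. Using $|F-F'|_P^2\ge\frac12|F|_P^2-|F'|_P^2$ and property 2,
$$P[\ell(w,u)]\ge\frac{m^2}{2n^2}|Xw|_P^2-|\xi|_P^2\ge\frac{m^2}{18}\|c\|^2-|\xi|_P^2 .$$
In the other direction,
$$P[\ell(u,w)]=\frac1{n^2}\big|\langle k,wu\rangle\,\xi(\mathbf 1)-\langle k,u\rangle\,\xi\big|_P^2\le2\|\xi(\mathbf 1)\|^2+2|\xi|_P^2 .$$
Take $P'$ in (1) to be evaluation at $u$, so that $Y(P')=Y^*$. Expanding the inner product in (1) gives
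$$\frac{m^2}{18}\|c\|^2\le\frac{\|Y-Y^*\|^2-\|Y^+-Y^*\|^2-\|Y^+-Y\|^2}{2\eta}+3|\xi|_P^2+2\|\xi(\mathbf 1)\|^2 . \tag{9}$$
No Byzantine vector appears in $\xi$.

**Bounding the honest terms.** Since $\sum h_j=0$, with all sums over $\mathcal H$,
$$\xi(w)=\sum z_j-\sum(1-w_j)z_j+\sum w_jr_j-\sum(1-k_j)h_j-\sum(1-w_j)k_jh_j .$$
The second sum has squared seminorm $\langle Y^+,G\rangle$. The third has seminorm at most $\rho$, by properties 1 and 2. The fourth has squared norm at most $f\sum\|h_j\|^2$, by Cauchy–Schwarz and $k\in W$. The fifth has squared seminorm $\langle Y^+,G'\rangle$, where $G'$ is the Gram matrix of the $k_jh_j$. This is at most $\operatorname{tr}Y^+\operatorname{tr}G'\le f\sum\|h_j\|^2$. Grouping the last two sums,
$$|\xi|_P^2\le4\Big(\big\|\textstyle\sum z_j\big\|^2+\langle Y^+,G\rangle+\rho^2+4f\sum\|h_j\|^2\Big).$$
The same bound holds for $\|\xi(\mathbf 1)\|^2$, in which the second and fifth sums vanish.

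The diagonal of $Y^+$ is at most 1 and that of $Y$ is nonnegative. Therefore
$$\langle Y^+,G\rangle\le\operatorname{tr}G+\langle Y,G\rangle+\|Y^+-Y\|\,\|G^{\rm off}\| .$$
Substitute these bounds in (9). The lemma follows from
$$20\|Y^+-Y\|\,\|G^{\rm off}\|-\frac{\|Y^+-Y\|^2}{2\eta}\le200\eta\|G^{\rm off}\|^2. \qquad∎$$

### A.7 Proof of Lemma 4

Both claims add over coordinates, so we may assume $d=1$.

**Trimmed mean.** The proposals used in (C2) include at least $n-2f\ge m$ honest ones, all from $\mathcal C_t$. For $1\le r\le m$, the $f+r$ largest proposals include at least $r$ honest ones. So the $(f+r)$-th largest proposal is at most the $r$-th largest honest one. The trimmed mean is therefore at most an average of $m$ honest proposals, which is at most $\nu+\sqrt V$ by Cauchy–Schwarz. By symmetry it is at least $\nu-\sqrt V$.

**Halving.** Let $[\alpha,\beta]$ be the range of the honest values entering a round. Any $f+1$ signers include an honest one, so every honest node has $\mathrm{lo}\ge\alpha$ and $\mathrm{hi}\le\beta$.

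Any two honest nodes use a common honest relay, which contains values from $n-f\ge2f+1$ distinct signers. Let $a$ be the $(f+1)$-th smallest of these values. Both nodes have $\mathrm{lo}\le a\le\mathrm{hi}$. Their new values thus lie in $[\frac{\alpha+a}2,\frac{a+\beta}2]\subseteq[\alpha,\beta]$ and differ by at most $(\beta-\alpha)/2$.

After $K$ rounds, the honest values still lie in $[\nu-\sqrt V,\nu+\sqrt V]$, and they differ by at most $2^{1-K}\sqrt V$. ∎

## B Private Links: Proof of Theorem 2

The idea is to fix the weights $k_j$ before anyone sees another honest node's gradients.

Shamir's scheme [18] splits an element of a finite field of size greater than $n$ into $n$ shares. Any $f+1$ shares determine the element, and any $f$ shares are uniform and independent of it. We encode a vector as a string of field elements of a fixed length and share each symbol independently. The string is finite for finite-precision vectors, and countable in the idealized model where messages carry exact reals.

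**Collection step.** Replace (S1)–(S3) by the following.

1. Node $j$ computes the average $\bar g_j$ of $B$ draws and sends each node its share of $\bar g_j$, signed together with the share's index. The recipient returns a signed receipt naming only $(t,j)$. Receipts from a quorum form a *certificate* for $j$, which $j$ broadcasts.
2. A node waits for the certificates of $n-f$ nodes. Then, twice in succession, it broadcasts all the certificates it holds and waits for such messages from a quorum. It lets $k$ be the indicator vector of the nodes whose certificates it now holds.
3. It applies $\lceil\log_2n\rceil$ halving rounds to $k$.
4. It broadcasts the shares dealt to it, including any that arrive later. For each $j$ with $k_j>0$, it waits for $f+1$ shares with distinct indices signed by $j$. It decodes $\bar g_j$, taking zero if decoding fails, and sets $x_j=k_j\bar g_j$. If $k_j=0$, it sets $x_j=0$.

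Nodes continue to issue receipts and release shares after moving on.

**The weights lie in $W$.** In step 2, each honest second message contains the first messages of at least $n-2f$ honest nodes. By averaging, some honest first message is contained in at least $n-2f\ge f+1$ honest second messages. Every quorum includes the sender of one of these. So all honest indicator vectors equal 1 on a common set of $n-f$ coordinates. Halving stays within the honest range in each coordinate (A.7), so every honest node ends with $k\in W$. The final honest vectors differ by at most $1/n$ in each coordinate.

**Termination.** Steps 1–3 wait only for messages that all honest nodes send. After a halving round, an honest coordinate can be positive only if some honest node previously signed a positive value for it. By induction, $k_j>0$ implies that a certificate for $j$ already exists. Then at least $f+1$ honest nodes hold shares signed by $j$, and they eventually release them. So step 4 terminates. The rest of the proof of Lemma 1 is unchanged.

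**The noise.** Consider the instant at which the first honest node finishes step 3 of iteration $t$, and let $k^\circ$ be its vector. Let $\mathcal F_t$ be the history up to this instant, with three items of iteration $t$ erased: the honest draws, their sharing randomness, and the contents of shares sent between honest nodes. This $\sigma$-field contains $k^\circ$ and the history up to $\tau_t$.

Until this instant no honest node has released a share of iteration $t$, and no honest action after dealing has depended on the value of an honest share. The adversary has seen at most $f$ shares of each honest $\bar g_j$. The history in $\mathcal F_t$ can therefore be generated with uniform shares, postponing these draws. Let $e_j:=\bar g_j-\nabla Q^{(j)}(\theta^{(j)}_t)$. Given $\mathcal F_t$, the errors $e_j$ of the honest nodes that have already dealt are independent and centered, with second moment at most $\sigma^2/B$. These nodes include every honest $j$ with $k^\circ_j>0$.

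Set
$$z_{t,j}:=k^\circ_je_j,\qquad r_j:=(k_j-k^\circ_j)e_j,\qquad\rho_t:=\frac1n\sum_{j\in\mathcal H}\|e_j\| .$$
Parts (a) and (b) of Lemma 2 hold, and $\mathbb E\rho_t^2\le\sigma^2/B$. Hence (8) holds, and its third bracketed term is at most $\sigma^2/(nB)$. This proves the error bound. The workload follows as in A.3, omitting the last entry in the choice of $B$. ∎

## C Lower Bound: Proof of Theorem 3

### C.1 The hard function

For $M\ge1$, let
$$F(y)=-\Psi(1)\Phi(y_1)+\sum_{j=2}^M\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$
Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-v^2/2}dv$. The function $\Psi$ is zero for $s\le\frac12$ and equals $\exp(1-(2s-1)^{-2})$ otherwise.

Let $U\in\mathbb R^{d\times M}$ have orthonormal columns $u_1,\dots,u_M$. Put
$$R=230\sqrt M,\qquad\gamma(\theta)=\sqrt{1+\|\theta\|^2/R^2},\qquad\pi(\theta)=\frac\theta{\gamma(\theta)},\qquad F_U(\theta)=F(U^\top\pi(\theta))+\frac{\|\theta\|^2}{10}.$$
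We use three facts from [10, Lemmas 2 and 7], which build on [11].

- **(F1)** $\|\nabla F\|_\infty\le23$ everywhere.
- **(F2)** If $|y_M|\le1$, some $j$ has $|y_j|\le1$ and $|\partial_jF(y)|>1$.
- **(F3)** $\nabla F_U$ is 155-Lipschitz, and $F_U(0)-\inf F_U\le12M$.

With $y=U^\top\pi(\theta)$, we have $\nabla F_U=JU\nabla F(y)+\theta/5$. Here $J=(I-\pi\pi^\top/R^2)/\gamma$ has operator norm at most $1/\gamma$. As in [10, 11],
$$|y_M|\le1\quad\Longrightarrow\quad\|\nabla F_U(\theta)\|\ge\tfrac12 . \tag{10}$$
To check this, note that $\|\nabla F\|\le R/10$ by (F1). If $\|\theta\|\ge R/2$, the norm is at least $\frac R{10}(1-2/\sqrt5)>\frac12$. Otherwise $\gamma\le\sqrt5/2$, and the index $j$ of (F2) gives $|\langle u_j,\nabla F_U\rangle|\ge(1-\frac1{20})/\gamma-\gamma/5>\frac12$.

### C.2 The oracle

Write $y_{\le j}$ for $y$ with all coordinates after the $j$-th set to zero. Let $j(y)$ be the last index with $|y_j|>\frac14$, or 0 if there is none. Define
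$$D(y):=\big(\nabla F(y_{\le j(y)})\big)_{\le j(y)}.$$
Since $\Psi$ vanishes on $(-\infty,\frac12]$, the vectors $D(y)$ and $\nabla F(y)$ can differ only in coordinates $j(y)$ and $j(y)+1$. By (F1), $\|\nabla F(y)-D(y)\|\le\sqrt{46^2+23^2}\le52$. For the same reason, the following holds.

> **(F4)** Suppose $|y_l|\le\frac14$ for all $l\ge s$. Then $D(y)=D(y_{\le s-1})=D(y_{\le s})$, and this vector is supported on the first $s-1$ coordinates. Also $\nabla F(y)=\nabla F(y_{\le s})$, and this vector is supported on the first $s$ coordinates.

Set
$$a=5\sqrt\epsilon,\qquad\lambda=\frac{155a}L,\qquad M=\Big\lfloor\frac{L\Delta}{46500\,\epsilon}\Big\rfloor,\qquad\beta=\max\Big\{\Big(\frac{104a}\sigma\Big)^2,\Big(\frac{104a}{\sigma_p}\Big)^{p'}\Big\}.$$
For small $c_0$ we have $M\ge1$ and $\beta\le1$. Every node has the loss $Q(\theta)=a\lambda F_U(\theta/\lambda)$, and $\theta_1=0$. By (F3), $Q$ is $L$-smooth with initial gap at most $12Ma\lambda\le\Delta$.

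A draw at $\theta$ samples a bit $\omega\sim\mathrm{Bernoulli}(\beta)$ and returns
$$a\Big(JU\Big[D(y)+\frac\omega\beta\big(\nabla F(y)-D(y)\big)\Big]+\frac\theta{5\lambda}\Big),$$
where $J$ and $y$ are evaluated at $\theta/\lambda$. This estimate is unbiased, and its noise has norm at most $52a|\omega/\beta-1|$. Its $L^p$ norm is thus at most $104a\beta^{-1/p'}\le\sigma_p$, and its $L^2$ norm is at most $104a\beta^{-1/2}\le\sigma$. So Assumptions 1–4 hold.

### C.3 The scheduler

Assume for contradiction that $N\le(f+1)M/(4n\beta)$. Choose $U$ uniformly at random, and let all $n$ nodes, including the Byzantine ones, follow the algorithm.

The scheduler suspends a node immediately after a draw with $\omega=1$, before the node can send anything else. When such a draw would bring the number of suspended nodes to $f+1$, it releases all of them instead, and a new *stage* begins. Stages are numbered from 1. The other nodes, and the messages addressed to them, are scheduled in round-robin order. Once $n-f$ nodes have output, the scheduler releases everyone and stops interfering.

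This moment arrives almost surely. There are at most $nN$ draws, so otherwise the suspended set would eventually be a fixed set of at most $f$ nodes. The execution would then be fair for a Byzantine set containing those nodes, and some honest node would never output. By Definition 1, this has probability zero for each of the finitely many Byzantine sets. In particular, our scheduler is almost surely fair.

### C.4 One direction per stage

Assign independent bits to the draws in the order in which they occur. By Markov's inequality, with probability at least $\frac34$ the first $nN$ bits contain fewer than $(f+1)M$ ones. In that event, stage $M+1$ is never reached.

Consider an auxiliary execution with the same bits and the same coins. In stage $s\le M$, it answers a draw with $\omega=0$ after setting the columns $u_s,\dots,u_M$ of $U$ to zero. It answers a draw with $\omega=1$ after setting $u_{s+1},\dots,u_M$ to zero. An answer of the second kind cannot be used until the stage ends. So the points queried or output during stage $s$, up to the $(n-f)$-th output, are functions of $u_1,\dots,u_{s-1}$, the bits and the coins.

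Given these variables, each $u_l$ with $l\ge s$ is uniform on the unit sphere of a subspace of dimension greater than $d-M$. Since $\|\pi\|\le R$, Markov's inequality gives, for each such point $\theta$,
$$\Pr\Big(|\langle u_l,\pi(\theta/\lambda)\rangle|>\tfrac14\Big)\le\frac{16R^2}{d-M}.$$
Take a union bound over $M$ stages, at most $n(N+1)$ points per stage, and $M$ directions. For $d$ large enough, all these inner products are at most $\frac14$ in absolute value with probability at least $\frac34$. In that event, (F4) and induction over the draws show that the auxiliary and true executions coincide through stage $M$, up to the $(n-f)$-th output.

Both events hold with probability at least $\frac12$. Then the first $n-f$ outputs have $|y_M|\le\frac14$, so by (10) each has $\|\nabla Q\|^2\ge a^2/4$. At least $n-2f\ge(n-f)/2$ of them come from honest nodes. Averaging over $U$ and over the honest nodes,
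$$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\ge\frac{a^2}{16}=\frac{25}{16}\epsilon>\epsilon .$$
This contradicts resilience for some $U$ and some honest $i$.

Hence $N>(f+1)M/(4n\beta)$. Since $M\ge L\Delta/(93000\,\epsilon)$ and $1/\beta\ge\Lambda(\epsilon)/520^2$, the theorem follows. ∎
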